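# A Converse for Stochastic Bandwidth Estimation of Linear Networks with Random Service

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that constant rate packet trains are universal probes for max-plus linear networks with stationary subadditive service. For every stationary flow that is independent of the service, the delay distributions of such trains determine the mean delay of the flow, and each $L^p$ norm of its delay with $p\ge1$, up to a universal factor. The factor does not depend on the number of nodes, the load, or the correlations and tails of traffic and service. Moreover, a network that is stochastically faster than another on all constant rate trains is, up to a universal factor, faster in increasing convex order on all such flows. The constant we obtain is very large. For $p>1$, steady-state probe delays alone give the $L^p$ norm within a factor $2^{1+1/p}p/(p-1)$, but they can miss the mean by an arbitrary factor. Further examples show that back-to-back trains do not suffice, that a loss of a factor two is unavoidable, and that the comparison of networks fails for percentiles. The positive results also hold for backlogs in min-plus linear networks with superadditive service and traffic of finite mean rate.

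## 1 Introduction

The purpose of probing a network path is to predict how the path will treat the traffic of an application. Probes are typically trains of equally spaced packets, whereas application traffic may be bursty on many time scales. A basic question for bandwidth estimation is how much the response to the former says about the response to the latter.

Lübben, Fidler, and Liebeherr [13] gave one half of an answer. They describe a network as a max-plus linear system with random service, and convert the steady-state delay percentiles of constant rate trains into an $\varepsilon$-effective service curve. This yields delay bounds for other traffic. They also interpret the probe delays as a dual characterization of the system.

The duality in [13] relates the measurements to the estimated curve. It does not say how far the resulting bounds are from the actual delays. Two networks could conceivably respond alike to every constant rate train and yet delay some other flow by vastly different amounts. If so, no processing of the measurements could be accurate.

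In this paper, we supply the converse. We consider max-plus linear systems whose service is stationary and subadditive. This class includes tandems of any number of servers with jointly stationary, arbitrarily dependent service times. A flow is any arrival process with stationary gaps that is independent of the service. We make no Markov, mixing, or tail assumptions.

Our main result (Th. 2) is an explicit estimate, computed from the delay distributions of constant rate trains and from the statistics of the flow. It matches the mean and the higher $L^p$ norms of the flow's delay up to universal constants. It also implies a comparison principle. Suppose that every constant rate train has a stochastically smaller delay in system $S'$ than in system $S$. Then the delays $W'_A$ and $W_A$ of every flow satisfy

$$\mathsf E[W'_A-2(1+\eta)y]^+\le C_\eta\,\mathsf E[W_A-y]^+\qquad\text{for all }y\ge0, \tag{1}$$

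where $\eta\in(0,1]$ is arbitrary and $C_\eta$ depends only on $\eta$. The factor two on the left is optimal.

Our value of $C_\eta$ is too large for numerical use, so this result concerns the information that probes contain. We complement it with an estimate from steady-state delays that has small constants for $L^p$ norms with $p$ bounded away from one (Th. 1). The restriction on $p$ is real: systems with identical steady-state probe delays can give a flow mean delays of arbitrarily large ratio. The transient part of a train, which the stationarity tests in [13] are designed to get past, thus carries information that the steady state lacks. All results refer to exact distributions, and we do not treat sampling errors.

The paper is organized as follows. Sec. 2 reviews earlier work. Sec. 3 derives the two estimates and their min-plus counterparts. Sec. 4 establishes the limits of constant rate probing. Sec. 5 concludes.

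## 2 State-of-the-art

### 2.1 Estimation of Service from Probes

For paths of FIFO links, Liu, Ravindran, and Loguinov [12] show that the mean dispersion of long trains approaches a fluid limit. Baccelli, Kauffmann, and Veitch [2] treat probing as an inverse problem and recover the parameters of specific queueing models.

The system-theoretic approach of [11] dispenses with a queueing model. It shows that rate scanning recovers convex service curves of time-invariant min-plus linear systems. The extension to random service is [13]. Becker and Fidler [3] observe that the min-plus service of a tandem is in general only superadditive, which makes estimates from bursts too optimistic. They also note that rate scanning yields only a convex curve, and they design a two-phase probe to estimate non-convex curves. These works aim at a service curve, whereas we bound the error in the delay predicted for general random traffic.

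### 2.2 Accuracy of Stochastic Delay Bounds

Describing a flow by its behavior at a constant rate server [5, 14], and a channel by its response to a constant rate source [16], are established ideas. They give upper bounds on delays. Under large deviation assumptions, the asymptotic decay of the tail is known for single queues [5, 7] and for monotone-separable networks [10], whose subadditive structure goes back to Baccelli and Foss [1].

Outside of asymptotic regimes, standard bounds can be very loose. Sharper ones are available for Markov-modulated traffic [6]. Fan et al. [8] refine bounds towards the exact tail for a single queue with a known predictive state model. We are not aware of a two-sided guarantee from probe measurements that is uniform over stationary traffic and stationary network service.

Our proofs borrow three tools from analysis: the maximal ergodic inequalities [9], maximal functions based on quantiles in the manner of John and Strömberg [15], and the good-$\lambda$ method of Burkholder and Gundy [4].

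## 3 Inference of the Delay of General Traffic

In this section, we first state the model. We then derive estimates from steady-state delays and from finite trains.

### 3.1 Subadditive Systems in Max-plus Algebra

Packets are indexed by the integers. Let $T_A(n)$ and $T_D(n)$ be their arrival and departure times, and write $T_A(\nu,n)=T_A(n)-T_A(\nu)$. As in [13], departures are given by

$$T_D(n)=\sup_{\nu\le n}\{T_A(\nu)+T_S(\nu,n)\}.$$

A *system* is a random array $T_S(\nu,n)\in[0,\infty)$, $\nu\le n$, whose law is invariant under a common shift of both indices, and which is subadditive:

$$T_S(l,n)\le T_S(l,m)+T_S(m,n)\qquad\text{for }l\le m\le n. \tag{2}$$

A *flow* is an arrival process whose gaps $T_A(n-1,n)\in[0,\infty)$ form a stationary sequence that is independent of $T_S$. We assume neither ergodicity nor stability, so delays may be infinite.

Eq. (2) holds for the following elements:

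- a single server, where $T_S(\nu,n)$ is the total service time of packets $\nu,\dots,n$;
- random delays $d_\nu$ with resequencing, where $T_S(\nu,n)=d_\nu$;
- a spacer that keeps packets $g$ apart, where $T_S(\nu,n)=(n-\nu)g$.

It is preserved by the maximum of two arrays, which describes a fork-join. It is also preserved by concatenation, $T(l,n)=\max_{l\le j\le n}\{T^1(l,j)+T^2(j,n)\}$, cf. [3]. Indeed, if the maximum is attained at $j\ge m$, then
$$T(l,n)\le T^1(l,m)+T^1(m,j)+T^2(j,n)\le T(l,m)+T(m,n),$$
and the case $j\le m$ is symmetric. Hence, series-parallel networks of jointly stationary elements of these kinds are systems in our sense.

The steady-state delay of a flow is

$$W_A=\sup_{k\ge0}\{T_S(-k,0)-T_A(-k,0)\}.$$

The delay of the last packet in a train of $n+1$ packets with rate $r\in(0,\infty]$ is distributed as

$$W(r,n)=\max_{0\le k\le n}\{T_S(-k,0)-k/r\}.$$

The rate $r=\infty$ denotes a back-to-back train. As $n\to\infty$, the delay $W(r,n)$ increases to the steady-state delay $W(r)$. The measured quantities are

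$$\Phi(r,n,x)=\mathsf P[W(r,n)>x],\qquad \Phi(r,x)=\mathsf P[W(r)>x].$$

Our proofs shift traffic and service against each other. To this end, define

$$Q_N(s,t)=\max_{0\le k\le N}\{T_S(t-k,t)-T_A(s-k,s)\}\ge0,\qquad Q=\lim_{N\to\infty}Q_N.$$

By independence, these fields are stationary under all shifts of $\mathbb Z^2$. In particular, each $Q(s,t)$ is distributed as $W_A=Q(0,0)$.

Let $I_k=\{-k+1,\dots,0\}$. We use the maximal ergodic inequalities of Wiener and Tempelman in the following form, see [9, Ch. 1 and 6].

**Lemma 1.** *Let $U(s)\ge0$ be a stationary sequence and $\mathcal MU=\sup_{k\ge1}k^{-1}\sum_{s\in I_k}U(s)$. For $\lambda>0$ and $1<p<\infty$,*

$$\mathsf P[\mathcal MU\ge\lambda]\le\frac{\mathsf E\,U(0)}{\lambda},\qquad \|\mathcal MU\|_p\le\frac p{p-1}\|U(0)\|_p.$$

*For a stationary field on $\mathbb Z^2$ and averages over $I_k\times I_k$, the first inequality holds with an additional factor $4$.*

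The factor $4$ bounds the ratio $(2k-1)^2/k^2$ between the size of the difference set of a square and the size of the square.

The next lemma replaces the service on a window by an additive one. A *diagonal segment* of length $j$ ending at $(s,t)$ is the set $\{(s-i,t-i):0\le i<j\}$.

**Lemma 2.** *For each $k\ge1$ there are real numbers $y_t$, $t\in I_k$, with sum $T_S(-k,0)$, such that every diagonal segment $\Delta\subset\mathbb Z\times I_k$ of length at most $N$ ending at $(s,t)$ satisfies*

$$\sum_{(s',t')\in\Delta}\big(y_{t'}-T_A(s'-1,s')\big)\le Q_N(s,t).$$

*Proof.* Set $\psi(-k)=0$ and $\psi(t)=T_S(-k,t)$ for $t\in I_k$, and let $y_t=\psi(t)-\psi(t-1)$. We have $\psi(t)-\psi(l)\le T_S(l,t)$ for $-k\le l<t\le0$. This holds by definition if $l=-k$ and by Eq. (2) otherwise. The sum over a segment of length $j$ is therefore at most $T_S(t-j,t)-T_A(s-j,s)$. □

### 3.2 Estimation from Steady-State Delays

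For $x>0$, define the random rate

$$R(x)=\sup_{a\ge1}\frac{a}{T_A(-a,0)+x}.$$

This is the smallest rate at which a spacer would delay packet $0$ of the flow by at most $x$. It depends on the flow only. Our first estimate evaluates the probe measurements at this rate.

**Theorem 1.** *For every system and every flow there is a random variable $\widehat W\in[0,\infty]$ with*

$$\mathsf P[\widehat W>x]=\mathsf E\,\Phi(R(x),x)\qquad\text{for all }x>0.$$

*For $0\le y<x$ it satisfies*

$$\mathsf P[W_A>2x]\le\mathsf P[\widehat W>x]\le\frac{2\,\mathsf E[W_A-y]^+}{x-y}, \tag{3}$$

*and for $1<p<\infty$ it satisfies*

$$\tfrac12\|W_A\|_p\le\|\widehat W\|_p\le2^{1/p}\frac p{p-1}\|W_A\|_p. \tag{4}$$

*Proof.* Define

$$\widehat W=\sup_{a\ge1,\ b\ge0}\frac{a\,T_S(-b,0)-b\,T_A(-a,0)}{a+b}. \tag{5}$$

We have $\widehat W>x$ if and only if $T_S(-b,0)-b\,(T_A(-a,0)+x)/a>x$ for some $a$ and $b$. This is the event $W(R(x))>x$. Conditioning on the flow gives the stated distribution.

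The terms with $a=b$ and with $b=0$ in Eq. (5) show that $W_A\le2\widehat W$. This proves the left inequalities in Eqs. (3) and (4).

For the converse, fix $a,b\ge1$ and apply Lem. 2 with $k=b$. The numerator in Eq. (5) equals

$$\sum_{(s,t)\in I_a\times I_b}\big(y_t-T_A(s-1,s)\big).$$

The rectangle $I_a\times I_b$ is a disjoint union of diagonal segments, one ending at each of its points with $s=0$ or $t=0$. Hence,

$$a\,T_S(-b,0)-b\,T_A(-a,0)\le\sum_{s\in I_a}Q(s,0)+\sum_{t\in I_b}Q(0,t).$$

The terms with $b=0$ in Eq. (5) equal $T_S(0,0)\le Q(0,0)$. It follows that

$$\widehat W\le\max\{\mathcal MQ(\cdot,0),\ \mathcal MQ(0,\cdot)\}.$$

Both sequences are stationary with the marginal distribution of $W_A$. Using $\mathcal MU\le y+\mathcal M[U-y]^+$, the first inequality of Lem. 1 completes Eq. (3). Using $\max\{u,v\}^p\le u^p+v^p$, the second completes Eq. (4). □

Eq. (3) has a direct reading in terms of percentiles. Twice the $(1-\varepsilon)$-percentile of $\widehat W$ is a delay bound with violation probability at most $\varepsilon$. Choosing $y$ as the $(1-\varepsilon/2)$-percentile of $W_A$ shows that this bound is at most twice the mean delay of the worst fraction $\varepsilon/2$ of the packets. No union bound over probing rates is involved.

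*Example:* The customary bound with a fixed rate $r$ is $\mathsf P[W_A>2x]\le\mathsf P[R(x)>r]+\Phi(r,x)$. Since $\Phi$ is nondecreasing in $r$, it is never better than Eq. (3). Let all gaps of the flow equal $1$ with probability $q$, and $3$ otherwise. Let the system be a spacer with $g=2$ with probability $q$, and $g=0$ otherwise. Then Eq. (3) gives the exact violation probability $q^2$, whereas each fixed rate gives at least $q$.

The left inequality of Eq. (3) does not need linearity. Suppose only that $T_D(0)$ is a nondecreasing function of the arrival times of packets $n\le0$, and that the network is independent of the flow and invariant in law under time shifts. By definition, $T_A(-k)\le T_A(0)+x-k/R(x)$ for all $k\ge0$. Thus, packet $0$ leaves no later than the last packet of an infinite train of rate $R(x)$ that ends at time $T_A(0)+x$. The bound follows by conditioning on the flow. This covers tandems of lossless FIFO links with jointly stationary cross traffic that leaves after one hop. We do not claim the converse for such networks.

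### 3.3 Estimation from Finite Packet Trains

Th. 1 gives no two-sided bound on the mean delay. To obtain one, we let the flow select the length of the train as well as its rate. Fix $\eta\in(0,1]$ and set

$$L=\lceil1536/\eta\rceil,\qquad M=8L,\qquad \Gamma=25M^4/\eta.$$

For $b\ge0$, let $T_A^*(b)$ be the infimum of all $z$ such that, for some $k\ge1$, at least $k/M$ of the indices $s\in I_k$ satisfy $T_A(s-b,s)\le z$. Thus, $T_A^*(b)$ is a low quantile of the duration of $b$ consecutive gaps in the past of the flow. Taking $k=1$ shows that $T_A^*(b)\le T_A(-b,0)$. The lag of the flow behind a train is

$$V(r,n)=\max_{0\le b\le n}\{T_A^*(b)-b/r\}.$$

We select the train that is most likely to exceed its lag by more than $x$:

$$\beta(x)=\sup_{r,n}\Phi\big(r,n,\,x+V(r,n)\big).$$

The expression under the supremum is lower semicontinuous in $1/r$. Rational values of $1/r$ therefore suffice, and $\beta(x)$ is a measurable function of the flow. It is nonincreasing and right-continuous in $x$. Our estimate is a random variable $Z\in[0,\infty]$ with

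$$\mathsf P[Z>x]=\mathsf E\,\beta(x).$$

Its distribution depends on the system only through $\Phi$.

**Theorem 2.** *For every system, every flow, and all $x>0$ and $y\ge0$,*

$$\mathsf P[Z>x]\le M\,\mathsf P[W_A>x], \tag{6}$$

$$\mathsf E[W_A-2(1+\eta)y]^+\le8\Gamma\,\mathsf E[Z-y]^+. \tag{7}$$

*In particular, $M^{-1}\|Z\|_p\le\|W_A\|_p\le8\Gamma\|Z\|_p$ for all $1\le p\le\infty$.*

The difficulty in Eq. (7) is that a delay can build up over a window of any length, while $\beta(x)$ accounts for one train only. Lem. 3 shows that traffic and service are close to linear on such a window, unless much larger delays occur frequently under shifts. Lem. 4 then reduces all nearly linear windows to a bounded number of trains.

Given $N\ge1$ and $h>0$, call a length $k\in[1,N]$ *calm* if $Q_N>h$ holds on at most a fraction $1/8$ of $I_k\times I_k$, and on at most a fraction $1/16$ of each of $I_k\times\{0\}$ and $\{0\}\times I_k$.

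**Lemma 3.** *Let $k$ be calm, let $T_S(-k,0)\ge T_A(-k,0)$, and let $\sigma\ge3h/L$. For every integer $0\le b\le k/M$, at least $k/M$ indices $s\in I_k$ satisfy*

$$T_A(s-b,s)\le\tfrac bk\,T_A(-k,0)+\sigma, \tag{8}$$

*and at least $k/M$ indices $t\in I_k$ satisfy*

$$T_S(t-b,t)\ge\tfrac bk\,T_S(-k,0)-\sigma. \tag{9}$$

*Proof.* Take $y_t$ from Lem. 2. For $s,t\in I_k$ set

$$u_s=\frac{T_A(-k,0)}k-T_A(s-1,s),\qquad v_t=y_t-\frac{T_S(-k,0)}k.$$

Both sequences sum to zero. Hence, there are $k$-periodic functions $\xi,\zeta$ on $\mathbb Z$ with $\xi(s)-\xi(s-1)=u_s$ and $\zeta(t)-\zeta(t-1)=v_t$ on $I_k$. By assumption, $u_s+v_t\le y_t-T_A(s-1,s)$.

View $I_k\times I_k$ as a torus, and write $\langle i\rangle$ for the representative of $i$ modulo $k$ in $I_k$. A diagonal segment on the torus of length $j<k$ ending at $(s,t)$ splits into at most three ordinary segments. Their end points are distinct and lie among $(s,t)$, $(0,\langle t-s\rangle)$, and $(\langle s-t\rangle,0)$. From Lem. 2 and $Q_N\ge0$ we obtain, for all $0\le j<k$,

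$$\xi(s)-\xi(s-j)+\zeta(t)-\zeta(t-j)\le Q_N(s,t)+Q_N(0,\langle t-s\rangle)+Q_N(\langle s-t\rangle,0).$$

Choose $(s,t)$ uniformly from $I_k\times I_k$. Since $k$ is calm, the right-hand side is at most $3h$ with probability at least $3/4$. Let $m$ minimize $\xi$ and take $j=(s-m)\bmod k$. Then $t$ and $t-j$ are independent and uniform modulo $k$, so that $\zeta(t)\ge\zeta(t-j)$ with probability at least $1/2$. Both events occur together with probability at least $1/4$. Therefore,

$$\xi(s)\le\min\xi+3h\quad\text{for at least }k/4\text{ residues }s. \tag{10}$$

Exchanging the roles of $\xi$ and $\zeta$ gives the same statement for $\zeta$.

The claim is trivial for $b=0$, so let $1\le b\le k/M$. For $s$ as in Eq. (10), we have $\xi(s+Lb)-\xi(s)\ge-L\sigma$. Hence, one of the points $s'=s+b,\dots,s+Lb$ satisfies

$$\xi(s')-\xi(s'-b)\ge-\sigma.$$

Each residue $s'$ arises from at most $L$ residues $s$, so at least $k/(4L)=2k/M$ indices $s'\in I_k$ have this property. Fewer than $b\le k/M$ of them have $s'-b<-k$. For the others, the property is exactly Eq. (8).

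The same count applies to $\zeta$. It gives Eq. (9), since $y_{t-b+1}+\dots+y_t\le T_S(t-b,t)$ by the proof of Lem. 2. □

**Lemma 4.** *Let $W_N=Q_N(0,0)$. For all $N\ge1$ and $x>0$,*

$$\mathsf P[W_N>2(1+\eta)x]\le64\,\mathsf P[W_N>512x]+\Gamma\,\mathsf P[Z>x].$$

*Proof.* Set $h=512x$ and $\sigma=\eta x$, so that $\sigma\ge3h/L$. By Lem. 1, the probability that some length is not calm is at most
$$(4\cdot8+16+16)\,\mathsf P[W_N>h]=64\,\mathsf P[W_N>h].$$
Let $\mathcal E$ be the event that all lengths are calm and $W_N>2x+2\sigma$. We condition on the flow, write $\beta=\beta(x)$, and show that $\mathcal E$ has conditional probability at most $\Gamma\beta$.

*Choice of trains.* Call $k\in[1,N]$ *flat* if $T_A^*(b)\le\frac bkT_A(-k,0)+\sigma$ for all $0\le b\le k/M$. This property depends on the flow only, and $k=1$ is flat. Define

$$\tau=\min_{k\text{ flat}}\frac{T_A(-k,0)+x+\sigma}{k},\qquad e(k)=T_A(-k,0)+x+\sigma-k\tau.$$

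Let $k_0$ be the smallest minimizer and $n_0=\lfloor k_0/M\rfloor$. Then $e(k)\ge0$ for flat $k$, and $e(k_0)=0$. Consider the events

$$F(t)=\{T_S(t-b,t)>b\tau+x+\sigma\text{ for some }0\le b\le n_0\},$$
$$G(k,t)=\{T_S(t-k,t)>T_A(-k,0)+x\}.$$

Each has conditional probability at most $\beta$. For $F(t)$, this holds because the flatness of $k_0$ gives $V(1/\tau,n_0)\le\sigma$. For $G(k,t)$, it holds because $W(\infty,k)\ge T_S(-k,0)$ and $V(\infty,k)\le T_A(-k,0)$.

On $\mathcal E$ there is a $k\le N$ with $T_S(-k,0)>T_A(-k,0)+2x+2\sigma$. If $k=0$, then $G(0,0)$ occurs, which contributes at most $\beta$. If $k\ge1$, then Lem. 3 applies. By Eq. (8) the length $k$ is flat, and by the definition of $e$ we have

$$T_S(-k,0)>k\tau+e(k)+x+\sigma. \tag{11}$$

We distinguish three cases.

*Case 1: $k\ge Mk_0$.* We use Eq. (9) with $b=k_0$, together with Eq. (11). At least $k/M$ indices $t\in I_k$ satisfy
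$$T_S(t-k_0,t)>k_0\tau-\sigma=T_A(-k_0,0)+x.$$
Given the flow, the indicators of $G(k_0,t)$ form a stationary sequence in $t$. By Lem. 1, this case contributes at most $M\beta$.

*Case 2: $k<Mk_0$ and $n_0=0$.* Then $k<M^2$, and $G(k,0)$ occurs. This contributes at most $M^2\beta$.

*Case 3: $k<Mk_0$ and $n_0\ge1$.* Let $J=2M^2$. Since $k_0<2Mn_0$, we have $k<Jn_0$.

Suppose first that $e(k)\ge J(x+\sigma)$. Cut $[-k,0]$ at the multiples of $n_0$ into at most $J$ pieces. If none of the events $F(-jn_0)$, $0\le j<J$, occurred, Eq. (2) would give $T_S(-k,0)\le k\tau+J(x+\sigma)$, contrary to Eq. (11). This contributes at most $J\beta$.

It remains to treat the flat lengths $k<Jn_0$ with $0\le e(k)<J(x+\sigma)$. Group them by the pair $(\lfloor k/n_0\rfloor,\lfloor e(k)/\sigma\rfloor)$. The groups depend on the flow only. Since $x+\sigma\le2\sigma/\eta$, there are at most $3J^2/\eta$ groups. Let $k_1$ be the smallest member of the group of $k$. Then $0\le k-k_1<n_0$ and $e(k_1)<e(k)+\sigma$. If neither $F(-k_1)$ nor $G(k_1,0)$ occurred, Eq. (2) would give

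$$\begin{aligned}T_S(-k,0)&\le(k-k_1)\tau+x+\sigma+T_A(-k_1,0)+x\\&=k\tau+e(k_1)+x\\&<k\tau+e(k)+x+\sigma,\end{aligned}$$

again contrary to Eq. (11). With two events per group, this contributes at most $6J^2\beta/\eta$.

The contributions add up to at most $(1+M+3M^2+24M^4/\eta)\beta\le\Gamma\beta$. Taking the expectation over the flow proves the lemma. □

*Proof of Theorem 2.* For any $r$ and $n$, the event $W(r,n)>x+V(r,n)$ implies the event

$$\mathcal G=\{T_S(-b,0)>x+T_A^*(b)\text{ for some }b\ge0\}.$$

Hence, $\beta(x)$ is at most the conditional probability of $\mathcal G$ given the flow. On $\mathcal G$, the definition of $T_A^*$ provides a $k$ such that $Q(s,0)>x$ for at least $k/M$ indices $s\in I_k$. Applying Lem. 1 to the indicators of $Q(s,0)>x$ proves Eq. (6).

For Eq. (7) we may assume $\mathsf EZ<\infty$. Given $k$, choose $d$ with $\mathsf P[T_A(-k,0)\le d]\ge1/2$. The bound on $G(k,0)$ in the proof of Lem. 4 yields
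$$\mathsf P[Z>x]\ge\tfrac12\,\mathsf P[T_S(-k,0)>x+d].$$
Thus, each $T_S(-k,0)$ is integrable, and so is $W_N$.

Let $c=2(1+\eta)\le4$. Integrating Lem. 4 over $x>y$ gives

$$\tfrac1c\,\mathsf E[W_N-cy]^+\le\tfrac18\,\mathsf E[W_N-512y]^++\Gamma\,\mathsf E[Z-y]^+.$$

The first term on the right is finite and at most half of the left-hand side. Subtracting it and letting $N\to\infty$ proves Eq. (7).

Finally, Eq. (7) with $y=z/c$ implies $\mathsf E[W_A-z]^+\le\mathsf E[8\Gamma Z-z]^+$ for all $z\ge0$. A nondecreasing convex function on $[0,\infty)$ is a constant plus a mixture of the functions $[\,\cdot-z]^+$. Hence, $\|W_A\|_p\le8\Gamma\|Z\|_p$. Eq. (6) gives $\|Z\|_p\le M^{1/p}\|W_A\|_p$. The case $p=\infty$ follows by taking limits. □

Since $Z$ is monotone in the measurements, we obtain the comparison principle. Primes mark the quantities of a second system.

**Corollary 1.** *Let two systems satisfy $\Phi'(r,n,x)\le\Phi(r,n,x)$ for all $r,n,x$. Then Eq. (1) holds for every flow, with $C_\eta=200M^5/\eta$. Moreover,*

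$$\mathsf E\,\phi(W'_A)\le\mathsf E\,\phi(C_1W_A)$$

*for every nondecreasing convex function $\phi$ on $[0,\infty)$.*

*Proof.* The assumption gives $\beta'\le\beta$. With Eq. (6) it follows that $\mathsf P[Z'>x]\le M\,\mathsf P[W_A>x]$. Integrating and inserting the result into Eq. (7) for $S'$ yields Eq. (1). With $\eta=1$ and $y=z/4$ we obtain $\mathsf E[W'_A-z]^+\le\mathsf E[C_1W_A-z]^+$ for all $z\ge0$, which gives the second claim. □

We have not optimized the constants. The proof gives $C_\eta=O(\eta^{-6})$ and $C_1<10^{23}$.

### 3.4 Connection to Min-plus Systems

Service that varies with time, such as the capacity left over by high priority cross traffic, is naturally described in the min-plus algebra. Let time be discrete. Let $A(l,n)$ be the arrivals in $(l,n]$, with stationary nonnegative increments of finite mean. Let the service $S(l,n)\in[0,\infty)$ be stationary, independent of $A$, and superadditive, that is, $S(l,n)\ge S(l,m)+S(m,n)$. In a min-plus linear system, the backlogs of the flow and of a probe with rate $r\in[0,\infty)$ are

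$$B_A=\sup_{k\ge0}\{A(-k,0)-S(-k,0)\},\qquad B(r,n)=\max_{0\le k\le n}\{rk-S(-k,0)\}.$$

**Theorem 3.** *Under these assumptions, Th. 1, Th. 2, and Cor. 1 hold with backlogs in place of delays, where*

$$R(x)=\sup_{a\ge1}\frac{A(-a,0)-x}{a},\qquad V(r,n)=\max_{0\le b\le n}\{(-A)^*(b)+rb\},$$

*and $(-A)^*$ is formed from $-A$ as $T_A^*$ is from $T_A$.*

*Proof.* Substitute $-A$ for $T_A$, $-S$ for $T_S$, and $-r$ for $1/r$. Eq. (2) holds, and $S(n,n)=0$ ensures $Q_N\ge0$. We have $R(x)\ge0$, and both $R(x)$ and $(-A)^*(b)$ are almost surely finite by Lem. 1. The proofs depend on signs in three further places.

First, $F(t)$ corresponds to a probe of rate $-\tau$ if $\tau\le0$. If $\tau>0$, the event is empty.

Second, to bound the probability of $G(k,t)$, we replace the back-to-back train by a probe of rate $r=A(-k,0)$. For $b<k$ we have $rb-A(-b,0)\le rk-A(-k,0)$, so that $V(r,k)\le rk-A(-k,0)$. Since $B(r,k)\ge rk-S(-k,0)$, the event $G(k,0)$ implies $B(r,k)>x+V(r,k)$, as required.

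Third, the integrability of $Q_N(0,0)$ now follows from $Q_N(0,0)\le A(-N,0)$. □

## 4 Limits of the Probing Methodology

Sec. 3 uses trains of all rates and lengths, loses a factor two in the delay, and compares systems in increasing convex order. In this section, we show by examples why each of these features is present.

### 4.1 Selection of Probing Rates

A back-to-back train identifies a deterministic shift-invariant system. For random service, it does not even determine the order of magnitude of the mean delay.

*Example:* Let random delays $d_n\in\{0,1\}$ be followed by a unit spacer, so that

$$T_S(\nu,n)=n-\nu+d_\nu. \tag{12}$$

In $S$, all $d_n$ equal a single Bernoulli variable with mean $q>0$. In $S'$, they are independent with mean $q$. In both systems, a back-to-back train that starts with packet $0$ at time $0$ departs at times $n+d_0$. The entire departure sequences therefore have the same law. Yet a flow with unit gaps has $\mathsf EW_A=q$ and $\mathsf EW'_A=1$.

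### 4.2 Steady-State Delays

The next theorem shows that finite trains are needed for the mean, and that the order $1/(p-1)$ in Eq. (4) is optimal for any estimate based on steady-state delays.

**Theorem 4.** *For each $K\ge2$ there are two systems with $W'(r)=W(r)$ for all $r$, and a flow with bounded delays, such that for all $1\le p<\infty$*

$$\frac{\|W'_A\|_p}{\|W_A\|_p}\ge\frac1{192}\Big(\sum_{i=0}^{K-1}2^{-i(p-1)}\Big)^{1/p}.$$

*In particular, the ratio of the means is at least $K/192$. For $1<p\le2$ and large $K$, the ratio of the norms is at least $1/(384(p-1))$.*

*Proof.* Let $a=2^K$. Assign the positions $0,\dots,2^Ka-1$ cyclically to the packets, with a uniform random phase. System $S$ is a server with service time $1+a$ at position $0$ and $1$ elsewhere, followed by a unit delay.

For $0\le i<K$, let block $i$ consist of the positions in $[2^ia,2^{i+1}a)$. A second server $S^1$ has service time $1+2^{-i-1}$ in the first half of block $i$, and $1-2^{-i-1}$ in its second half. At positions below $a$ its service time is $1$. System $S'$ is the fork-join $T_{S'}=\max\{T_S,T_{S^1}\}$.

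Let packet $0$ have position $u$. Then $T_S(-k,0)\ge k+2$ for all $k$, and $T_S(-k,0)\ge k+2+a$ for $k\ge u$. In $S^1$, the running sum of the deviations of the service times from $1$ stays in $[0,a/4]$. It vanishes at positions below $a$ and at the end of each block. If $u<a$, this gives $T_{S^1}(-k,0)\le k+1\le T_S(-k,0)$. If $u$ lies in block $i$, it gives

$$T_{S^1}(-k,0)\le k+1+\min\{a/4,\,(k+1)2^{-i-1}\}\le k+2+a\min\{1,k/u\}.$$

For $k\ge u$ this is at most $T_S(-k,0)$. For $k<u$ it shows that $T_{S^1}(-k,0)-k/r$ is at most a convex combination of $T_S(0,0)$ and $T_S(-u,0)-u/r$. Hence, $W'(r)=W(r)$ on every sample path.

Let the flow consist of groups of $a$ packets at unit spacing, with an independent uniform phase. Separate the groups by pauses long enough for both systems to empty. Then $W_A\le2+a\,\mathbf 1_{\{u<a\}}$, so that

$$\|W_A\|_p\le2+a2^{-K/p}\le3a2^{-K/p}.$$

With probability $\frac34\,2^{i-K-2}\ge2^{i-K-3}$, packet $0$ lies in the second quarter of block $i$ and outside the first quarter of its group. In that case, the last $a/4$ packets belong to one group and to the first half of the block, so $W'_A\ge a2^{-i-3}$. These events are disjoint for different $i$. Therefore,

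$$\mathsf E(W'_A)^p\ge8^{-p-1}a^p2^{-K}\sum_{i=0}^{K-1}2^{-i(p-1)},$$

which proves the bound. For $1<p\le2$ the infinite sum exceeds $1/(p-1)$, and $(p-1)^{-1/p}\ge1/(2(p-1))$. □

### 4.3 Achievable Accuracy

Even with all finite trains, a factor two remains.

**Theorem 5.** *For each $\ell\ge3$ there are two systems with $\Phi'(r,n,x)=\Phi(r,n,x)$ for all $r,n,x$, and a flow, such that*

$$W_A\le2,\qquad\mathsf P[W_A>1]\le2/\ell,\qquad\mathsf P[W'_A=2]=1-1/\ell.$$

*Consequently, Eq. (1) fails for every finite constant on the right if $2(1+\eta)$ is replaced by a number below $2$. Also, for each $1\le p<\infty$, the ratio $\|W'_A\|_p/\|W_A\|_p$ can exceed any number below $2$.*

*Proof.* Use Eq. (12), and call $n$ marked if $d_n=1$. In $S$, the distances between consecutive marks alternate between $\ell-1$ and $\ell+1$. In $S'$, they take these two values independently with equal probability. Take the stationary version of each sequence.

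In both systems, $m$ consecutive indices are unmarked with probability
$$\frac{[\ell-1-m]^++[\ell+1-m]^+}{2\ell}.$$
The probe delay is $W(r,n)=\max_{0\le k\le n}\{k(1-1/r)+d_{-k}\}$. For $r\le1$ it is a function of the last mark in $[-n,0]$, and for $r>1$ of the first mark, with the absence of marks as a separate outcome. The laws of these marks are determined by the probabilities above. Hence, $\Phi'=\Phi$.

Let $T_A(n)=n+\chi_n$, where $\chi$ is the indicator of a uniformly chosen residue class modulo $\ell$. The delay of this flow is $\sup_{k\ge0}\{d_{-k}+\chi_{-k}\}-\chi_0$. In $S$, the marks occupy two residue classes, so they meet the chosen class with probability $2/\ell$. In $S'$, their residues perform a simple random walk on a cycle and visit every class almost surely. Thus, $W'_A=2-\chi_0$.

The consequences follow by taking $y=1$ in Eq. (1) and letting $\ell\to\infty$. □

### 4.4 Tail Distribution

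Finally, Cor. 1 has no analogue for percentiles, even if both the delay and its violation probability may be multiplied by constants.

**Theorem 6.** *For all $\varepsilon>0$ and $w>0$ there are two systems with $\Phi'(r,n,x)\le\Phi(r,n,x)$ for all $r,n,x$, and a flow, such that*

$$\mathsf P[W_A>0]\le\varepsilon,\qquad\mathsf P[W'_A\ge w]\ge1/6.$$

*Proof.* Choose an integer $K\ge\max\{9,10/\varepsilon\}$. Set $\ell=K^2$, $q=1/(K+9)$, and $H=2\max\{w,\ell^{K+1}\}$. A *pattern* $(j,m)$ is a sequence that equals $H^j$ on a uniformly chosen residue class modulo $m$, and $0$ elsewhere. A superposition of patterns is their pointwise maximum, with independent classes. Throughout, $1\le j\le K$.

Both systems are random delays with resequencing, $T_S(\nu,n)=d_\nu$.

- In $S'$, the sequence $d$ is the pattern $(j,\ell^j)$ with probability $q$ for each $j$, and is zero otherwise.
- In $S$, it is the superposition of all $(j,\ell^j)$ with probability $9q$, and the superposition of all $(j,\ell^{j+1})$ with probability $Kq$.

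Fix $r$, $n$, and $x\ge0$. Let $n_j$ be the number of $k\in[0,n]$ with $H^j-k/r>x$, truncated at $\ell^{K+1}$. For $m\le\ell^{K+1}$, the pattern $(j,m)$ causes a probe delay above $x$ with probability $\min\{1,n_j/m\}$.

If $n_j\ge2$, then $r(H^j-x)>1$, and hence $r(H^i-x)>H$ for $i>j$. All later $n_i$ then equal $\min\{n+1,\ell^{K+1}\}$. Thus, the $n_j$ take at most three nonzero values.

If $n_j\ge\ell^{j+1}$ for some $j$, then $\Phi\ge Kq\ge\Phi'$. Otherwise, consider the terms $\min\{1,n_j\ell^{-j}\}$ that share one value of $n_j$. They are nonincreasing, and from the second term on they decrease by a factor of at least $\ell$. Their sum is at most three times the first. Hence,

$$\Phi'(r,n,x)=q\sum_j\min\{1,n_j\ell^{-j}\}\le9q\max_j\min\{1,n_j\ell^{-j}\}\le\Phi(r,n,x).$$

Let the gaps of the flow be an independent superposition of all $(j,\ell^j)$. Any $\ell^j$ consecutive gaps sum to at least $H^j$. The pattern $(j,\ell^{j+1})$ therefore causes a positive delay with probability at most $1/\ell$. It follows that $\mathsf P[W_A>0]\le9q+K/\ell\le10/K\le\varepsilon$.

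Now suppose that $S'$ uses the pattern $(j,\ell^j)$. The distance $k$ back to its last nonzero entry is uniform on $\{0,\dots,\ell^j-1\}$. The probability that one of the last $k$ gaps is $H^j$ or more is at most $\frac12\sum_{i\ge0}\ell^{-i}\le2/3$. Otherwise, $T_A(-k,0)\le\ell^jH^{j-1}\le H^j/2$, and so $W'_A\ge H^j/2\ge w$. We conclude that $\mathsf P[W'_A\ge w]\ge Kq/3\ge1/6$. □

## 5 Conclusion

We proved a converse for constant rate probing of max-plus linear networks with stationary subadditive service. The delay distributions of finite trains determine the mean and the higher $L^p$ norms of the delay of every independent stationary flow up to a universal factor. They also order networks in increasing convex order up to such a factor. Steady-state delays suffice for the norms with $p>1$, but not for the mean, and no use of these distributions avoids a factor two. The best constant for the mean lies between $2$ and the very large value of Cor. 1. Determining it, and finding a converse for non-linear networks such as FIFO paths, remain open.
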